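# The Worst-Case Cost of Blind Attacks: Training Size Times Validation Size, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A blind attacker replaces each training point, with probability $1-\alpha$, by a draw from a distribution $G$. Beatson, Wang and Liu gave lower bounds for learning under such attacks and left open how much stronger an attack can be. We determine the worst case over dominated models, up to one logarithm, for learners who know $\alpha$ and can sample from $G$. Suppose the loss is the expectation of a $[0,1]$-valued function of $v$ fresh clean points. Then any learner that uses $m$ clean points can be matched, to any fixed additive error, with

$$O\Big(\frac m\alpha+\frac{1-\alpha}{\alpha^2}\,mv\log(2\min\{m,v\})\Big)$$

poisoned points. Conversely, once $(1-\alpha)m$ exceeds a constant, there are finite models in which the uniform attack forces this number, without the logarithm, at a small constant error. As a consequence, for fixed $\alpha$, estimation in an arbitrary metric needs only $O(m^2\log m)$ poisoned points, at three times the error and a constant-factor increase in the fixed failure probability. The results concern sample size and not running time.

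## 1 Introduction

An outsider who cannot inspect a learning system can often still add to its training data. Beatson, Wang and Liu [1] call such an attacker blind, because it sees neither the genuine data nor their distribution. The model also describes a user who submits fabricated records to frustrate inference about the real ones. Their work shows that a blind attack can hurt even an informed learner, who knows the distribution of the fabricated points.

They summarize the damage as a fall in effective sample size from $n$ to about $n\alpha^2/(1-\alpha)$, where $\alpha$ is the fraction of genuine data. Yet their two examples behave differently. The bound for regression keeps the clean rate of convergence, while the bound for mean estimation halves its exponent. This raises the question of how far such lower bounds can be pushed. A better attack on another model might cube the sample complexity, or make it exponential. After all, a batch of $m$ points is entirely genuine only with probability $\alpha^m$.

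We show that the worst-case damage is governed by the number $v$ of clean points needed to *evaluate* an answer. For bounded losses, an attack can multiply the sample complexity by roughly $v(1-\alpha)/\alpha^2$, in addition to the factor $1/\alpha$ for lost data. Up to a logarithm it can do no more. Prediction has $v=1$, which gives the effective sample size proposed in [1]. Estimation in any metric reduces to $v=m$, so the halved exponent in [1] is essentially the worst possible. If $v$ is unrestricted, there is no bound in terms of $m$ and $\alpha$.

## 2 Setting and contributions

### 2.1 Setting

The distribution of interest $F$ lies in a known family $\mathcal F$ on a measurable space $\mathcal Z$. The malicious distribution $G$ lies in a known family $\mathcal G$. For a known $\alpha\in(0,1)$, the learner observes independent points $Z_1,\dots,Z_n$ from

$$P=\alpha F+(1-\alpha)G.$$

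We assume throughout that the model is *dominated*: all members of $\mathcal F$ and $\mathcal G$ have densities with respect to one $\sigma$-finite measure $\mu$.

An *informed learner* knows $G$. A *learner with a reference sample* receives only independent draws $W_1,\dots,W_n$ from $G$. Our upper bound holds for the second learner and our lower bound for the first, so both hold for both.

The upper bound does not depend on the dimension, the volume of $\mathcal Z$ or the size of $\mathcal F$. Its main ingredient is an inequality, valid for every finitely supported prior, which bounds how much a fresh clean point reveals about whether a given training point is genuine.

### 2.2 Related work

In Huber's model [2] nothing is known about $G$, and some error generally persists at every sample size. Mixtures with a known component have been studied for particular estimation [3] and testing [4, 5] problems. We seek a bound that holds for all problems at once.

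The closest general results are of two kinds. Ben-David, Bie, Kamath and Lechner [6] make any distribution learner robust to additive contamination, with an error term proportional to the contamination rate. They run the learner on all small subsets and select among the outputs. Van Rooyen and Williamson [7], extending Natarajan et al. [8], undo a known corruption by replacing the loss with an unbiased correction.

For $v=1$, combining these two methods gives $O(m\alpha^{-2}\log(e/\alpha))$ points at constant error. We remove the logarithm. For larger $v$, the corrected loss can have range of order $((2-\alpha)/\alpha)^v$, and bounds based on its range are exponential in $v$. Ours is nearly linear in $v$, and our method never estimates the loss of a candidate. We know of no earlier bound of order $mv$, or of a near-quadratic bound for arbitrary metrics.

Our proof borrows the idea that conditioning on more observations reduces correlations. This is the pinning, or correlation rounding, argument of Montanari [9] and of Raghavendra and Tan [10]. Blanc and Valiant [11] apply it to statistical adversaries. That argument reveals variables of the same kind as those being decorrelated. Our learner can never see which points are genuine, so we need a new comparison between revealing this and revealing another poisoned point.

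Section 3 defines validation size and filters. Section 4 states the main results, Section 5 applies them, and Section 6 lists what remains open. The appendix proves the main results.

## 3 Background and problem formulation

### 3.1 Notation

We write $X_{1:m}$ for a clean training sample and $Y_{1:v}$ for a validation sample. Mutual information is $I$, and $\mathrm{kl}(x\|y)$ is the KL divergence between Bernoulli distributions. Total variation takes values in $[0,1]$, and logarithms are natural. Put

$$N(m,v)=\frac m\alpha+\frac{1-\alpha}{\alpha^2}mv,\qquad N^+(m,v)=\frac m\alpha+\frac{1-\alpha}{\alpha^2}mv\log(2\min\{m,v\}).$$

### 3.2 Minimax framework

A learner is a measurable, possibly randomized map from samples to actions. A loss has *validation size* $v$ if

$$L(F,a)=\mathbb E_{Y_{1:v}\sim F^v}\,\ell(a,Y_{1:v})$$

for a known measurable function $\ell$ with values in $[0,1]$. The validation sample only defines the loss, and the learner does not receive it. The clean minimax risk and the informed learner's minimax risk are

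$$\mathfrak M_m^{\rm clean}=\inf_A\sup_{F\in\mathcal F}\mathbb E\,L(F,A(X_{1:m})),\qquad \mathfrak M_n^G=\inf_{\hat a}\sup_{F\in\mathcal F}\mathbb E\,L(F,\hat a(Z_{1:n})).$$

### 3.3 Filters and hidden labels

A *filter* looks at $(Z_{1:n},W_{1:n})$ and chooses a random set $S$ of $m$ indices. We then run a clean learner, unchanged, on the subsample $Z_S$. An informed learner can use a filter by generating $W_{1:n}$ itself.

It will help to count a few malicious points as genuine. For $\nu\in[\alpha,1]$, let

$$F^{(\nu)}=\frac\alpha\nu F+\Big(1-\frac\alpha\nu\Big)G,\qquad\text{so that}\qquad P=\nu F^{(\nu)}+(1-\nu)G.$$

A *labelled point of weight* $\nu$ is a pair $(Z,B)$ with $B\sim\mathrm{Bernoulli}(\nu)$, where $Z\sim F^{(\nu)}$ if $B=1$ and $Z\sim G$ if $B=0$. For every weight, $Z\sim P$.

## 4 Main results

### 4.1 A limit on every attack

We start with the information inequality.

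**Lemma 1** (Summable information about a label)**.** *Let $0<\tau\le1-\alpha$ and $\beta=\alpha/(1-\tau)$, and let $(\beta_1,\beta_2)$ be $(\alpha,\beta)$ or $(\beta,\alpha)$. Draw $(F,G)$ from a finitely supported prior. Given $(F,G)$, let the following be independent: a labelled point $(Z,B)$ of weight $\beta_1$, a point $Y\sim F^{(\beta_2)}$, an arbitrary random element $R$, and pairs $O_1,O_2,\ldots\sim P\otimes G$. Then*

$$\sum_{t=0}^\infty I(B;Y\mid Z,R,O_{1:t})\le97\,\frac{1-\alpha}{\alpha}\log\frac{2e}\tau .$$

The proof, in Appendices A and B, charges each term to the increase of a bounded convex function of the label's posterior probability.

**Theorem 1** (Filtering)**.** *Let $\epsilon\in(0,1)$. Consider a dominated model, a loss of validation size $v$, and a learner $A$ that uses $m$ points. If $n\ge C_\epsilon N^+(m,v)$, there is a filter such that*

$$\mathbb E\,L(F,A(Z_S))\le\mathbb E\,L(F,A(X_{1:m}))+\epsilon\qquad\text{for all }(F,G)\in\mathcal F\times\mathcal G.$$

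*Here $C_\epsilon=C\epsilon^{-2}\log^2(4/\epsilon)$ for a universal constant $C$.*

Under a prior, the filter draws labels from their posterior and keeps the points labelled genuine. By Lemma 1, the validation sample can barely distinguish the drawn labels from the true ones. A minimax argument then removes the prior. The details are in Appendix C.

**Corollary 1.1** (Minimax risk under any attack)**.** *In a dominated model with a loss of validation size $v$, every $G$ satisfies $\mathfrak M_n^G\le\mathfrak M_m^{\rm clean}+\epsilon$ whenever $n\ge C_\epsilon N^+(m,v)$.*

**Remarks.** Theorem 1 holds for each pair $(F,G)$. It therefore also covers an attacker who knows $F$ but not the sample, provided the learner has a reference sample.

When $m$ is much smaller than $v$, the filter uses fewer points than it may take to evaluate a single action. Let $\mathcal Z=\{0,1\}$, let $G$ be uniform, and let $\ell$ indicate that the validation sample contains a 1. The cases $F(1)=0$ and $F(1)=1/v$ differ in loss by more than $1/2$. Their poisoned KL divergence is at most $4\alpha^2/((1-\alpha)v^2)$, so distinguishing them takes $\Omega((1-\alpha)v^2/\alpha^2)$ points.

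### 4.2 An attack that nearly reaches the limit

**Theorem 2** (Uniform attack)**.** *There are universal constants $c,\epsilon_0,C_0>0$ with the following property. For all $\alpha\in(0,1)$, $v\ge1$ and $m\ge C_0/(1-\alpha)$, there are a finite family on a finite space $\mathcal Z$ and a loss of validation size $v$ such that, for $G$ uniform on $\mathcal Z$,*

$$\mathfrak M_n^G\ge\mathfrak M_m^{\rm clean}+\epsilon_0\qquad\text{whenever }n\le cN(m,v).$$

Appendix D gives two constructions. For $v\lesssim m$, the learner must recover about $m/v$ bits carried by a region of mass $1/v$. For $v\gg m$, it must name a point of mass $1/v$, among others of mass $0$ or $2/v$. Under attack, almost no observation strongly favors the middle mass over both alternatives.

**Corollary 2.1** (Product law)**.** *Let $n^*$ be the least $n$ such that $\mathfrak M_n^G\le\mathfrak M_m^{\rm clean}+\epsilon$ for all dominated models, all losses of validation size $v$ and all $G$. If $\epsilon<\epsilon_0$ and $(1-\alpha)m\ge C_0$, then*

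$$cN(m,v)\le n^*\le\lceil C_\epsilon N^+(m,v)\rceil.$$

**Remarks.** For fixed $\epsilon$, the bounds agree up to constants when $\min\{m,v\}$ is bounded. Some condition on $(1-\alpha)m$ is necessary: if it is at most $\epsilon$, running the clean learner on the first $m$ points already works.

## 5 Sample complexity under blind attack

All models in this section are dominated, and the learner is informed or has a reference sample.

### 5.1 Prediction

Let $L_0(F,a)=\mathbb E_F\,\ell_0(a,X)$ with $\ell_0\in[0,1]$. This covers classification and regression with bounded loss. Since $N^+(m,1)\le N(m,1)=m/\alpha^2$, the two theorems give the following.

**Proposition 1** (Prediction to fixed additive error)**.** *Every learner that uses $m$ clean points can be matched to within $\epsilon$ in expected loss from $n\ge C_\epsilon m/\alpha^2$ poisoned points. For fixed $\epsilon<\epsilon_0$ and $(1-\alpha)m\ge C_0$, the order $m/\alpha^2$ is optimal in the worst case.*

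No uniform convergence assumption is needed. Small losses take longer to validate, and this gives a natural example with larger $v$.

**Proposition 2** (Prediction with small loss)**.** *Let $\eta\in(0,1)$. Suppose that, for every $F\in\mathcal F$, a learner using $m$ clean points achieves $L_0\le\eta$ with probability at least $1-\delta$. Then $L_0\le4\eta$ is achievable with probability at least $1-\delta-3\epsilon$ from*

$$O_\epsilon\Big(\frac m\alpha+\frac{1-\alpha}{\alpha^2}\cdot\frac m\eta\log\frac2\eta\Big)$$

*poisoned points.*

*Proof.* Take $v=\lceil3\log(1/\epsilon)/\eta\rceil$, and let $\ell$ indicate that the average of $\ell_0$ over $Y_{1:v}$ exceeds $2\eta$. Chernoff bounds give $L\le\epsilon$ when $L_0\le\eta$, and $L\ge1-\epsilon$ when $L_0>4\eta$. The clean risk is at most $\delta+\epsilon$, so by Theorem 1 the filtered risk is at most $\delta+2\epsilon$. Finally, $\mathbb 1\{L_0>4\eta\}\le L+\epsilon$. ∎

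For comparison, subset enumeration with a corrected loss and a union bound gives $O(m\log(e/\alpha)/(\alpha\eta)^2)$.

### 5.2 Estimation in an arbitrary metric

Let $\theta(F)$ take values in a space with a jointly measurable pseudometric $d$.

**Proposition 3** (Estimation)**.** *Suppose that, for every $F\in\mathcal F$, an estimator $A$ satisfies $d(A(X_{1:m}),\theta(F))\le r$ with probability at least $1-\delta$. If*

$$n\ge C_\epsilon\Big(\frac m\alpha+\frac{1-\alpha}{\alpha^2}m^2\log(2m)\Big),$$

*there is a filter such that $d(A(Z_S),\theta(F))\le3r$ with probability at least $1-3\delta-\epsilon$, for every $(F,G)$.*

*Proof.* We validate an answer against an independent run of $A$, a device familiar from generalized medians [12]. Take $v=m$ and $\ell(a,y)=\Pr(d(a,A(y))>2r)$. By the triangle inequality the clean risk is at most $2\delta$. Theorem 1 then places $A(Z_S)$ within $2r$ of $A(Y_{1:m})$, except with probability $2\delta+\epsilon$. That run is within $r$ of $\theta(F)$, except with probability $\delta$. ∎

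For fixed $\alpha,\delta,\epsilon$, a clean error rate $m^{-q}$ thus becomes at worst $O((\log n/n)^{q/2})$, even if the attack depends on $n$.

The mean estimation example of [1], adapted there from [13], shows that only the logarithm could be removed. Here is a direct check. Take $\delta=\epsilon=1/20$ and $m\ge1280$. When $\mathbb E X^2\le1$, the sample mean satisfies the hypothesis with $r=\sqrt{20/m}$. Put $K=1/(8r)\ge1$, let $G$ be uniform on $[-K,K]$, and let

$$F_\pm=(1-K^{-2})\delta_0+K^{-2}\,\mathrm{Unif}(\pm[0,K]).$$

The means are $\pm4r$, and the poisoned distributions have KL divergence at most $4\alpha^2/((1-\alpha)K^4)$. By Le Cam's method [14], every estimator errs by more than $3r$ with probability at least $1/4$ under one of them, unless $n=\Omega((1-\alpha)m^2/\alpha^2)$.

## 6 Discussion

For bounded losses and fixed additive error, we have determined the worst-case cost of a blind attack up to a factor $\log(2\min\{m,v\})$. In this worst-case sense the uniform attack of [1] is nearly optimal. For a user who relies on independent fabricated records for privacy, Proposition 3 sets a limit. If the collector knows the fabrication rate and can sample the fabrications, estimation is delayed at most nearly quadratically.

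We do not know whether the logarithm is necessary. Our filter comes from a minimax argument and need not be efficient. The theorems also describe the worst model, and a particular model may be much easier to defend.

## Appendix A: An inequality for two bits

Fix $s\in(0,1]$. Let $\psi$ be a continuous convex function on $[0,1]$ with

$$\psi''(z)=\frac1{z(1-z)(z+s)}.$$

For $x\in[0,1]$ and $y\in(0,1)$, define

$$D(x,y)=\psi(x)-\psi(y)-\psi'(y)(x-y)=\int_y^x(x-z)\psi''(z)\,dz.$$

We need three facts. First, omitting the factor $1/(z+s)$ from this integral gives $\mathrm{kl}(x\|y)$. Hence

$$\mathrm{kl}(x\|y)\le(\max\{x,y\}+s)\,D(x,y).\tag{1}$$

Second, if $\lambda\ge1$ and $y+\lambda(x-y)\in[0,1]$, then

$$\mathrm{kl}(y+\lambda(x-y)\,\|\,y)\le2\lambda^2\,\mathrm{kl}(x\|y).\tag{2}$$

To see this, write $\mathrm{kl}(x\|y)=y\,\phi(\frac{x-y}y)+(1-y)\,\phi(\frac{y-x}{1-y})$, where

$$\phi(z)=(1+z)\log(1+z)-z=z^2\int_0^1\frac{1-t}{1+tz}\,dt.$$

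The last integral decreases in $z$ and lies in $[1/2,1]$ for $z\in[-1,0]$. So $\phi(\lambda z)\le2\lambda^2\phi(z)$ whenever $\lambda z\ge-1$.

Third, if $M\in[0,1]$ is random with mean $\nu\in(0,1)$, convexity gives

$$\begin{aligned}\mathbb E\psi(M)-\psi(\nu)&\le(1-\nu)D(0,\nu)+\nu D(1,\nu)\\&=(1-\nu)\int_0^\nu\frac{dz}{(1-z)(z+s)}+\nu\int_\nu^1\frac{dz}{z(z+s)}\\&\le(1-\nu)\log\frac{e(1+\nu/s)}{1-\nu}.\end{aligned}\tag{3}$$

Here the first integral equals $\frac1{1+s}\log\frac{1+\nu/s}{1-\nu}$, and the second is at most $1/\nu-1$.

**Lemma 2** (Two bits)**.** *For random bits $B,B'$, put $w=\Pr(B=1)$, $w'=\Pr(B'=1)$ and $w_i=\Pr(B=1\mid B'=i)$, with $w_i=w$ if the conditioning event is null. Define*

$$\bar w=\frac{w+(1-w')w_0}{2-w'},\qquad J=\psi(w)+(1-w')\psi(w_0)-(2-w')\psi(\bar w).$$

*Then $J\ge0$. If $w'\ge\max\{w,s\}$, then $I(B;B')\le24J$.*

*Proof.* Convexity gives $J\ge0$. If $\bar w\in\{0,1\}$, then $B$ is constant and we are done. Otherwise, the identity $(w-\bar w)+(1-w')(w_0-\bar w)=0$ gives

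$$J=D(w,\bar w)+(1-w')D(w_0,\bar w).$$

Together with $w=w'w_1+(1-w')w_0$, it also gives $w_1-\bar w=\frac2{w'}(w-\bar w)$. Therefore, by (2),

$$\begin{aligned}I(B;B')&=w'\,\mathrm{kl}(w_1\|\bar w)+(1-w')\,\mathrm{kl}(w_0\|\bar w)-\mathrm{kl}(w\|\bar w)\\&\le\frac8{w'}\,\mathrm{kl}(w\|\bar w)+(1-w')\,\mathrm{kl}(w_0\|\bar w).\end{aligned}$$

Since $(1-w')w_0\le w$, we have $\bar w\le2w$, and so $\max\{w,\bar w\}+s\le3w'$. By (1), the last line is at most $24D(w,\bar w)+2(1-w')D(w_0,\bar w)\le24J$. ∎

## Appendix B: Proof of Lemma 1

Put

$$H_t=(R,O_{1:t}),\qquad\Lambda=(1-\alpha)\log\frac{2e}\tau,\qquad s=\frac{\beta-\alpha}{1-\alpha}=\frac{\beta\tau}{1-\alpha}\in(0,1].$$

Let $(Z',B')$ be a labelled point of weight $\beta_2$, independent of everything else given $(F,G)$.

**Step 1: the total increase of $\psi$.** We have $1+\beta/s\le2(1-\alpha)/\tau$, and $x\mapsto x\log(eK/x)$ increases on $(0,K]$. Thus, for $\nu\in\{\alpha,\beta\}$,

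$$(1-\nu)\log\frac{e(1+\nu/s)}{1-\nu}\le\Lambda,\tag{4}$$

where the left side is read as zero if $\nu=1$.

The sequence $M_t=\Pr(B=1\mid Z,H_t)$ is a martingale with mean $\beta_1$. Let $\Delta_t=\mathbb E\psi(M_{t+1})-\mathbb E\psi(M_t)\ge0$, and define $\Delta'_t$ in the same way from $(Z',B')$. Jensen's inequality for $M_0$, with (3) and (4), gives

$$\sum_t\Delta_t\le\Lambda,\qquad\sum_t\Delta'_t\le\Lambda.\tag{5}$$

**Step 2: reduction to two labels.** The bit $B'$ is independent of $(B,Z,H_t)$. Given $B'=1$, the tuple $(B,Z,H_t,Z')$ has the law of $(B,Z,H_t,Y)$. Since $\beta_2\ge\alpha$,

$$\begin{aligned}\alpha\,I(B;Y\mid Z,H_t)&\le I(B;Z',B'\mid Z,H_t)\\&=I(B;Z'\mid Z,H_t)+I(B;B'\mid Z,Z',H_t).\end{aligned}\tag{6}$$

The first term is at most $I(B;O_{t+1}\mid Z,H_t)$, because $Z'\sim P$. By the chain rule, its sum over $t$ is at most the entropy of $B$. This is at most $(1-\beta_1)\log\frac e{1-\beta_1}\le\Lambda$.

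**Step 3: imitating a revealed label.** Fix $t$. Let $w,w',w_0,\bar w,J$ be the quantities of Lemma 2 for the conditional law of $(B,B')$ given $(Z,Z',H_t)$. They are functions of $(Z,Z',H_t)$. We claim that

$$\mathbb EJ\le2\Delta_t.\tag{7}$$

Let $U$ be an independent bit with $\Pr(U=0)=1/(2-\beta_2)$. Let $V$ be the $P$-coordinate of $O_{t+1}$ if $U=0$, and its $G$-coordinate if $U=1$. A point with label zero is simply a draw from $G$. So for every bounded measurable $f$,

$$\begin{aligned}\mathbb E[f(B,Z,V,H_t)\mathbb 1\{U=0\}]&=\frac{\mathbb E[f(B,Z,Z',H_t)]}{2-\beta_2},\\ \mathbb E[f(B,Z,V,H_t)\mathbb 1\{U=1\}]&=\frac{\mathbb E[f(B,Z,Z',H_t)(1-B')]}{2-\beta_2}.\end{aligned}$$

It follows that $\Pr(B=1\mid Z,V,H_t,U)$ equals $w$ when $U=0$ and $w_0$ when $U=1$, and that $\Pr(B=1\mid Z,V,H_t)=\bar w$. In each case the function is evaluated at $(Z,V,H_t)$. Applying the two identities again gives

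$$\frac{\mathbb EJ}{2-\beta_2}=\mathbb E\psi\big(\Pr(B=1\mid Z,V,H_t,U)\big)-\mathbb E\psi\big(\Pr(B=1\mid Z,V,H_t)\big).$$

Both conditioning $\sigma$-fields contain $\sigma(Z,H_t)$ and are contained in $\sigma(Z,H_{t+1},U)$. Since $U$ is independent of $(B,Z,H_{t+1})$, conditional Jensen bounds the right side by $\Delta_t$. This proves (7).

Exchanging the two labelled points gives a quantity $J'\ge0$ with $\mathbb EJ'\le2\Delta'_t$.

**Step 4: conclusion.** As measures, $\beta F^{(\beta)}=\alpha F+(\beta-\alpha)G\ge sP$. Hence the point of weight $\beta$ has label 1 with probability at least $s$, given its value and $(F,G)$. By conditional independence and averaging, $\max\{w,w'\}\ge s$ almost surely.

Lemma 2 therefore applies, for each value of $(Z,Z',H_t)$, in one of the two orders. This gives

$$I(B;B'\mid Z,Z',H_t)\le24\,\mathbb E(J+J')\le48(\Delta_t+\Delta'_t).$$

By (5), these terms sum to at most $96\Lambda$. Summing (6) yields $\alpha\sum_tI(B;Y\mid Z,H_t)\le97\Lambda$. ∎

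## Appendix C: Proof of Theorem 1

If $(1-\alpha)m\le\epsilon$, take $S=\{1,\dots,m\}$, since $\|P^m-F^m\|_{\rm TV}\le\epsilon$. Otherwise, set

$$u=\min\{m,v\},\qquad\tau=\min\Big\{\frac\epsilon{4u},\,1-\alpha\Big\},\qquad\Lambda=(1-\alpha)\log\frac{2e}\tau,$$

$$b=\Big\lceil\frac{8m\log(4/\epsilon)}\alpha\Big\rceil,\qquad T=\Big\lceil\frac{776\,bv\Lambda}{\alpha\epsilon^2}\Big\rceil.$$

Let $\beta=\alpha/(1-\tau)$. Take $(\beta_1,\beta_2)=(\beta,\alpha)$ if $m\le v$, and $(\alpha,\beta)$ otherwise. Thus only the smaller of the training and validation samples is perturbed. Since $\|F^{(\beta)}-F\|_{\rm TV}\le\tau$, its law changes by at most $u\tau\le\epsilon/4$.

**Step 1: sample size.** We claim that

$$\frac{v\Lambda}\alpha\le2+\frac{1-\alpha}\alpha\,v\log\frac{8eu}\epsilon.$$

This is immediate if $\tau=\epsilon/(4u)$. Otherwise $\tau=1-\alpha<\epsilon/(4u)$. Then $\alpha>3/4$, and $u=v$ because $(1-\alpha)m>\epsilon$. With $x=(1-\alpha)v$, we get $v\Lambda=x\log(2eu/x)\le x\log(2eu)+1$, which proves the claim. It follows that $b+T\le C_\epsilon N^+(m,v)\le n$ for a suitable universal $C$.

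**Step 2: a filter for a given prior.** Draw $(F,G)$ from a finitely supported prior. Generate $Z_{1:b}$ together with labels $B_{1:b}$ of weight $\beta_1$, and put $O_i=(Z_{b+i},W_i)$. Given $(F,G)$, draw $Y_{1:v}$ independently from $F^{(\beta_2)}$. The chain rule gives

$$I(B_{1:b};Y_{1:v}\mid Z_{1:b},O_{1:t})=\sum_{i=1}^b\sum_{j=1}^vI(B_i;Y_j\mid Z_i,R_{ij},O_{1:t}),$$

where $R_{ij}$ consists of $B_{1:i-1}$, $Y_{1:j-1}$ and the points $Z_l$ with $l\le b$, $l\ne i$. Lemma 1 applies to each pair $(i,j)$. Averaging over $0\le t<T$, we find a $t$ for which

$$I(B_{1:b};Y_{1:v}\mid Z_{1:b},O_{1:t})\le\frac{97\,bv\Lambda}{\alpha T}\le\frac{\epsilon^2}8.$$

Using fresh randomness, the filter draws $\tilde B_{1:b}$ from the conditional law of $B_{1:b}$ given $(Z_{1:b},O_{1:t})$. It returns the set $S(\tilde B)$ of the first $m$ indices labelled 1, or $\{1,\dots,m\}$ if there are too few.

The mutual information above is the KL divergence from the law of $(B_{1:b},Y_{1:v},Z_{1:b},O_{1:t})$ to that of $(\tilde B_{1:b},Y_{1:v},Z_{1:b},O_{1:t})$. By Pinsker's inequality,

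$$\mathbb E\,\ell(A(Z_{S(\tilde B)}),Y_{1:v})\le\mathbb E\,\ell(A(Z_{S(B)}),Y_{1:v})+\epsilon/4.\tag{8}$$

The left side of (8) is at least $\mathbb E\,L(F,A(Z_{S(\tilde B)}))-\epsilon/4$, by the perturbation bound.

For the right side, note that $\alpha b\ge2m$. So fewer than $m$ true labels equal 1 with probability at most $e^{-\alpha b/8}\le\epsilon/4$. Given $(F,G)$ and any label vector with at least $m$ ones, $Z_{S(B)}$ is an i.i.d. sample from $F^{(\beta_1)}$, independent of $Y_{1:v}$. The perturbation bound now gives

$$\mathbb E\,\ell(A(Z_{S(B)}),Y_{1:v})\le\mathbb E\,L(F,A(X_{1:m}))+\epsilon/2.$$

The filter's excess risk, averaged over the prior, is therefore at most $\epsilon$.

**Step 3: removing the prior.** This is the classical compactness argument for minimax theorems. Identify a filter with its selection probabilities $(\sigma_S)_S$, which are nonnegative elements of $L^\infty(\mu^{2n})$ that sum to one. These form a convex, weak-* compact set $\Sigma$. The risk at $(F,G)$ is

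$$\sum_S\int\sigma_S(z,w)\,\mathbb E\,L(F,A(z_S))\,dP^n(z)\,dG^n(w).$$

By domination, this is affine and weak-* continuous in $\sigma$.

For a finite set $\Omega$ of pairs $(F,G)$, the vectors of excess risks form a compact convex subset of $\mathbb R^\Omega$. Suppose it missed $(-\infty,\epsilon]^\Omega$. Strict separation would then give a prior on $\Omega$ under which every filter has average excess risk above $\epsilon$, contradicting Step 2.

So the closed sets $\{\sigma\in\Sigma:\text{the excess risk at }(F,G)\text{ is at most }\epsilon\}$ have the finite intersection property. By compactness they have a common element. ∎

## Appendix D: Proof of Theorem 2

It suffices to force the larger of the two terms of $N(m,v)$, up to a constant. The first construction forces $m/\alpha$ for every $v$, and the other term when $v<16m$. The second forces the other term when $v\ge16m$.

### D.1 Bits in a region of small mass

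Put $u=\min\{m,v\}$ and $k=\lfloor m/u\rfloor$, so that $m/2\le ku\le m$. Let $\mathcal Z=\{0\}\cup(\{1,\dots,k\}\times\{\pm1\})$. For $\theta\in\{\pm1\}^k$, let $F_\theta$ put mass $1/(ku)$ on each point $(j,\theta_j)$ and the rest on $0$.

Actions are vectors $a\in\{\pm1\}^k$. Let $\ell=1$ if $Y_{1:u}$ contains a nonzero point and the first such point $(j,y)$ has $y\ne a_j$. Otherwise let $\ell=0$. Then

$$L(F_\theta,a)=\frac\kappa k\,\#\{j:a_j\ne\theta_j\},\qquad\kappa=1-(1-1/u)^u\ge\tfrac12.$$

A clean sample of size $m$ misses each coordinate with probability at most $1/e$. Guessing the missed coordinates at random gives $\mathfrak M_m^{\rm clean}\le\kappa/(2e)<\kappa/5$.

Under the uniform attack, every point has mass at least $(1-\alpha)/(2k+1)$. If $\theta$ and $\theta'$ differ in one coordinate, then $\|P_\theta-P_{\theta'}\|_{\rm TV}\le2\alpha/m$. Bounding KL by $\chi^2$ also gives

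$$D_{\rm KL}(P_\theta\|P_{\theta'})\le\frac{2\alpha^2(2k+1)}{(1-\alpha)k^2u^2}\le\frac{12\alpha^2}{(1-\alpha)mu}.$$

By subadditivity of total variation and Pinsker's inequality, $\|P_\theta^n-P_{\theta'}^n\|_{\rm TV}\le1/2$ whenever

$$n\le\max\Big\{\frac m{4\alpha},\ \frac{(1-\alpha)mu}{24\alpha^2}\Big\}.$$

Under the uniform prior on $\theta$, every learner then errs on each coordinate with probability at least $1/4$, as in Assouad's method [14]. Hence $\mathfrak M_n^G\ge\kappa/4\ge\mathfrak M_m^{\rm clean}+1/40$.

### D.2 A point of intermediate mass

Assume $v\ge16m$. Set

$$c_1=e^{-12}/4,\qquad p=(c_1/60)^3,\qquad C_0=4/p,\qquad k=\lfloor v/(pm)\rfloor.$$

Then $2k/v\le1/2$, $kp\ge15$ and $v/(2m)\le kp\le v/m$.

**The family.** Let $\mathcal Z=\{0,\dots,k\}$. For $\lambda\in\{0,1,2\}^k$, let $F_\lambda$ put mass $\lambda_j/v$ on each $j\ge1$ and the rest, at least $1/2$, on $0$. The family $\mathcal F$ consists of the $F_\lambda$ with $\lambda$ in

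$$E=\Big\{\lambda:\ \#\{j:\lambda_j=1\}\ge kp/2,\quad\sum_j\lambda_j\le6kp\Big\}.$$

**The loss.** Actions are points $a\in\{1,\dots,k\}$. Put $v'=\lfloor v/2\rfloor$ and $q_i=1-(1-i/v)^{v'}$. Let $\chi_1$ and $\chi_2$ indicate that $a$ occurs among the first $v'$ and the next $v'$ validation points, respectively. Define

$$\ell=\tfrac12-\tfrac12\chi_1(q_2-\chi_2)\in[0,1].$$

Its expectation is

$$L(F_\lambda,a)=\tfrac12-\tfrac12q_{\lambda_a}(q_2-q_{\lambda_a})=\tfrac12-\kappa\,\mathbb 1\{\lambda_a=1\},$$

where $\kappa=q_1(q_2-q_1)/2$. Since $q_1\ge1-e^{-1/3}$ and $q_2-q_1\ge(v'/v)(1-2/v)^{v'}\ge e^{-2}/3$, we have $\kappa\ge1/200$. Say that an action *succeeds* if $\lambda_a=1$.

**The clean learner.** Output the first nonzero sample point, if there is one. For $\lambda\in E$, this succeeds with probability at least

$$\frac{kp}{2v}\sum_{i=0}^{m-1}F_\lambda(0)^i\ge\frac{mkp}{2v}\,e^{-12mkp/v}\ge c_1,$$

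where we used $1-x\ge e^{-2x}$ on $[0,1/2]$.

**The attacked learner.** Draw the $\lambda_j$ independently, taking the values $0,1,2$ with probabilities $1-2p,p,p$. Chebyshev's and Markov's inequalities give $\Pr(E)\ge1-4/15-1/2>1/5$. We first bound the success probability without conditioning on $E$. Put

$$\gamma=\frac{1-\alpha}{k+1},\qquad h=\frac\alpha v,\qquad\rho=\frac h\gamma\le\frac{2\alpha}{p(1-\alpha)m}\le\frac12.$$

Let $n_j$ be the number of observations equal to $j$. Fix $j\ge1$ and condition on the other coordinates of $\lambda$. The likelihood of $\lambda_j=i$ is proportional to

$$(1+i\rho)^{n_j}(1-ix)^{n_0},\qquad\text{where }x=\frac h{\gamma+\alpha(1-\sum_{l\ne j}\lambda_l/v)}\le\min\Big\{\rho,\ \frac{2h}{\alpha+\gamma},\ \frac14\Big\}.$$

Let $r_1$ be the likelihood ratio of $i=1$ to $i=0$, and $r_2$ that of $i=2$ to $i=1$. Put $\sigma=1/(1+\rho)\in[1/2,1]$. Then

$$\frac{1+2\rho}{1+\rho}=1+\sigma\rho\ge(1+\rho)^\sigma,$$

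$$\log\frac{1-2x}{1-x}-\sigma\log(1-x)\ge-\frac x{1-2x}+\sigma x\ge-x(4x+\rho)\ge-5x\rho.$$

These two inequalities give

$$r_2\ge r_1^\sigma e^{-\xi},\qquad\xi=\frac{10\,n_0h\rho}{\alpha+\gamma}.$$

The variable $\xi$ depends only on the data, and not on $j$. Since $P(0)\le\alpha+\gamma$, we have $\mathbb E\xi\le10nh\rho$.

The conditional probability that $\lambda_j=1$ is

$$\frac{pr_1}{1-2p+pr_1+pr_1r_2}\le\min\{2pr_1,\ 1/r_2\}.$$

If $r_1\le p^{-2/3}$, this is at most $2p^{1/3}$. Otherwise it is at most $e^\xi p^{1/3}$. Averaging over the other coordinates, we see that on the event $\{\xi\le1\}$ every action has posterior success probability at most $3p^{1/3}$. By Markov's inequality, any learner succeeds with probability at most

$$3p^{1/3}+10nh\rho\le\frac{c_1}{20}+\frac{20\,n\alpha^2}{p(1-\alpha)mv}.$$

This is at most $c_1/10$ when $n\le\frac{pc_1}{400}\cdot\frac{(1-\alpha)mv}{\alpha^2}$. Conditional on $E$, the success probability is then at most $c_1/2$. Hence $\mathfrak M_n^G\ge\mathfrak M_m^{\rm clean}+c_1/400$, and the theorem holds with $\epsilon_0=c_1/400$. ∎
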